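\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\Pp}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Boosting Beyond Realizability:\\ A Dichotomy for Reductions Between Learning Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

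\begin{abstract}
Boosting turns one learning guarantee into another. For noise-free binary labels, Bressan et al.\ (NeurIPS 2026) showed that every guarantee on false positives and false negatives is either boostable to strong learning or met by a coin. We drop the realizability assumption and consider all guarantees that compare the confusion matrix of the hypothesis with those of the concepts, over any finite label set. These include realizable, agnostic, approximate, reliable, cost-sensitive and multi-objective learning. We prove a dichotomy for black-box reductions between them. Let $Z$ be any convex guarantee that can be met on a one-point domain, and let $Z'$ be any guarantee. Then either every $Z$-learner can be converted into a $Z'$-learner at polynomial cost, or every conversion has exponential cost. A test that involves only biased coins tells which case holds. For convex $Z'$ the test is finite-dimensional, and for semialgebraic guarantees it is then \emph{decidable} whether an efficient reduction exists. As applications, we classify binary noise-tolerant guarantees by convex regions of the plane, and we find the exact approximation factor of multiclass cost-sensitive learning that follows from approximate agnostic learning.
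\end{abstract}

\section{Introduction}

A learning algorithm rarely comes with the guarantee that its user needs. A diagnostic test may have to avoid false positives altogether, while missing no more patients than the best such test in a given class. The available algorithm may only promise a total error within a factor of three of the optimum. Can the second guarantee be turned into the first?

When the labels are generated by a concept in the class, this is the subject of boosting \citep{schapire}. Bressan et al.~\citep{geometry} describe a binary learner by the set of false-positive and false-negative pairs $(\FP,\FN)$ that it may attain. They prove that only two things can happen: the guarantee is met by tossing a biased coin, or it implies strong learning.

Without realizability the picture is much less complete. A guarantee must now relate the mistakes of the hypothesis to those of the concepts, and there are many ways to do so. Agnostic learning \citep{kss}, its approximate versions \citep{blm} and reliable learning \citep{kkm} are three of them. Reductions between such models have been found one pair at a time. Efficiency is essential here, since with exponentially many calls even a realizable learner yields an agnostic one \citep{hopkins}. We therefore ask:
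\begin{center}
\emph{For which guarantees $Z$ and $Z'$ can every $Z$-learner be efficiently boosted to a $Z'$-learner?}
\end{center}

Our first result shows that coins remain the only obstruction. Picture a problem whose labels look like pure noise, although some concepts are correlated with them. Suppose that a coin meets $Z$ however the data are reweighted and relabeled, while no coin meets $Z'$. Then a $Z$-learner never has to reveal anything, and we prove that boosting has exponential cost. If no such problem exists, even in the limit, a single generic algorithm boosts $Z$ to $Z'$ at polynomial cost.

Our second result shows that, for convex targets, it is enough to examine problems of a fixed finite size. The existence of an efficient reduction is a statement about all algorithms, all concept classes and all distributions. It thereby becomes a sentence about finitely many real numbers, which can be decided mechanically.

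Finally, we evaluate the criterion in two cases. For binary labels, the two regimes of the realizable setting open up into a continuum indexed by convex regions of the plane. For three or more labels, we find a sharp threshold beyond which approximate agnostic learning gives no approximation for cost-sensitive learning.

\subsection{Main Results}

Fix a domain $\X$, countable to avoid questions of measurability. Fix finite sets $\V$ of concept values, $\Y$ of labels and $\Pp$ of predictions; in most examples they coincide. We write $\Delta(\Omega)$ for the distributions on $\Omega$, $\otimes$ for products of distributions, and $\mathbf e_c$ for the point mass at $c$. A \emph{coin} is a distribution over predictions.

Let $\D$ be any distribution on $\X\times\Y$. The \emph{confusion matrix} $\conf_\D(f)\in\Delta(\V\times\Y)$ of a concept $f:\X\to\V$ is the law of $(f(x),y)$. Similarly, $\conf_\D(h)\in\Delta(\Pp\times\Y)$ is the law of $(h(x),y)$ for a possibly randomized hypothesis $h$. The distance between two pairs of confusion matrices is the larger of the two total variation distances.

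\begin{definition}[Guarantee]
A \emph{clause} is a pair $(E,K)$, where $E\subseteq\V\times\Y$ and $K\subseteq\Delta(\V\times\Y)\times\Delta(\Pp\times\Y)$ is closed and nonempty. A \emph{guarantee} $Z$ is a finite set of clauses. Its \emph{violation} is
\[
v_Z(\pi,\rho)=\max\bigl\{\operatorname{dist}((\pi,\rho),K)\;:\;(E,K)\in Z,\ \pi(E)=0\bigr\},\qquad \max\emptyset=0 .
\]
We call $Z$ \emph{convex} if every $K$ is convex, and \emph{promise-free} if every $E$ is empty. We call it \emph{satisfiable} if for every $q\in\Delta(\Y)$ some coin $p^\circ(q)$ has $v_Z(\mathbf e_c\otimes q,\,p^\circ(q)\otimes q)=0$ for all $c\in\V$.
\end{definition}

A clause reads: if the concept never produces a pair in $E$, then the two confusion matrices must lie in $K$. Satisfiability only asks that the guarantee can be met when $\X$ is a single point.

\begin{definition}[$Z$-learner]
An algorithm $\A$ is a $Z$-learner for a nonempty class $\F\subseteq\V^\X$ if there is a nonincreasing function $m_0$ with the following property. For all $\D$ and all $\eps,\delta\in(0,1)$, given $m_0(\eps,\delta)$ i.i.d.\ examples from $\D$, with probability at least $1-\delta$ it returns an $h$ such that
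\[
v_Z(\conf_\D(f),\conf_\D(h))\le\eps\qquad\text{for all }f\in\F .
\]
\end{definition}

The learners of \citep{geometry,dice} have one clause, with the promise $E=\{(c,y):c\ne y\}$. For $c\ge1$, the promise-free clause $\err(h)\le c\cdot\err(f)$ defines \emph{$c$-approximate} learning, and $c=1$ is agnostic learning. \emph{Reliable} learning has two clauses: $\FP(h)=0$; and $\FN(h)\le\FN(f)$ whenever $\FP(f)=0$. Approximate, reliable and multi-objective learning are convex and satisfiable. Neyman--Pearson classification and maximizing the $F_1$ score are examples of nonconvex guarantees.

We compare $Z$ with a target guarantee $Z'$ that has the same concept values $\V$ but its own sets $\Y'$ and $\Pp'$. A booster $B$ receives $\eps,\delta$, examples from a distribution on $\X\times\Y'$, the function $m_0$, and oracle access to $\A$. It is not given $\F$. It may run $\A$ on any samples, both during training and when making a prediction. Its \emph{cost} is the worst-case number of examples that it draws or passes to $\A$, counted over training and one prediction.

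\begin{definition}[Boostability]
$Z$ is \emph{boostable to} $Z'$ if there is a booster $B$ such that $B^\A$ is a $Z'$-learner for $\F$ whenever $\A$ is a $Z$-learner for $\F$, and the cost of $B^\A$ is at most a polynomial in $m_0(\eta,\eta)$. The polynomial and $\eta>0$ may depend on $\eps,\delta$, but not on $\X$, $\F$ or $\A$.
\end{definition}

We now describe the criterion. A \emph{profile} is a map $\varphi:\Y'\to\Delta(\V)$, which records the law of a concept's value given the label. A \emph{scenario} $\sigma$ with $N$ cells and $r$ concepts consists of weights $\mu\in\Delta([N]\times\Y')$ and profiles $\varphi_{i,j}$, for $i\in[r]$ and $j\in[N]$. It models a domain split into cells, inside which the label cannot be predicted.

A booster can still use the labels of its training set to make new problems out of a cell. It draws a new label $y\sim q$, selects an old label $l\sim s(\cdot\mid y)$, and attaches $y$ to an example whose old label is $l$. Here $s:\Y\to\Delta(\Y')$ is any \emph{selection rule}. A concept with profile $\varphi$ then has confusion matrix
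\[
\pi_{q,s,\varphi}(c,y)=q(y)\sum_l s(l\mid y)\,\varphi(c\mid l).
\]
On the original problem, concept $i$ and a predictor that tosses the coin $p_j\in\Delta(\Pp')$ in cell $j$ have confusion matrices
\[
\pi_i(c,l)=\sum_j\mu(j,l)\,\varphi_{i,j}(c\mid l),\qquad \rho_{\mathbf p}(z,l)=\sum_j\mu(j,l)\,p_j(z).
\]

\begin{definition}[Margin]\label{def:margin}
The \emph{exposure} and the \emph{deficit} of a scenario are
\[
\operatorname{expo}(\sigma)=\max_j\ \sup_{q}\ \min_{p\in\Delta(\Pp)}\ \sup_{i,s}\ v_Z(\pi_{q,s,\varphi_{i,j}},\,p\otimes q),
\qquad
\operatorname{def}(\sigma)=\min_{\mathbf p}\ \max_i\ v_{Z'}(\pi_i,\rho_{\mathbf p}).
\]
The \emph{margin} of $Z$ over $Z'$ is $\gamma(\eps)=\inf\{\operatorname{expo}(\sigma):\operatorname{def}(\sigma)>\eps\}$, with $\inf\emptyset=1$.
\end{definition}

Thus the exposure measures how far coins are from meeting $Z$ on the derived problems. The deficit measures how far they are from meeting $Z'$ on the original one.

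\begin{theorem}[\textbf{Boostability dichotomy}]\label{thm:main}
Let $Z$ be convex and satisfiable, and let $Z'$ be any guarantee.
\begin{enumerate}
\item If $\gamma(\eps)>0$ for all $\eps>0$, then $Z$ is boostable to $Z'$.
\item If $\gamma(\eps)=0$ for some $\eps>0$, then $Z$ is not boostable to $Z'$. For every $\eta>0$, reaching violation $\eps$ with probability $3/4$ has worst-case cost $2^{\Omega(m_0(\eta,\eta))}$.
\end{enumerate}
Item 1 holds without any assumption on $Z$.
\end{theorem}

The margin is an infimum over scenarios of all sizes. Our second result bounds the size when the target is convex. Call a guarantee \emph{semialgebraic} if each $K$ is given by a finite Boolean combination of polynomial inequalities with rational coefficients.

\begin{theorem}[\textbf{A finite test}]\label{thm:finite}
Let $Z$ be convex and satisfiable, and let $Z'$ be convex. Call a scenario \emph{basic} if it has one cell and $|\Pp'|$ concepts.
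\begin{enumerate}
\item If $Z$ is promise-free, then $Z$ is boostable to $Z'$ if and only if every basic scenario of exposure zero has deficit zero.
\item For semialgebraic $Z$ and $Z'$, it is decidable whether $Z$ is boostable to $Z'$. When it is, the booster runs in time polynomial in $1/\eps$, $\log(1/\delta)$ and $m_0(\eta,\eta)$, where $1/\eta$ is polynomial in $1/\eps$.
\end{enumerate}
\end{theorem}

Here and below, running times exclude the time spent inside $\A$ and its hypotheses.

For the guarantees of \citep{geometry} and the target of PAC learning, a basic scenario has positive deficit only if one of its concepts equals the label. Its exposure is then positive as soon as, for some label marginal $q$, no coin meets the guarantee. This is their boostability condition. Theorem~\ref{thm:finite} also decides boostability between any two multiclass multi-objective guarantees with rational parameters, whose taxonomy was left open in \citep{dice}.

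We next consider noisy binary labels. Let $w_1,w_2>0$ with $w_1+w_2=1$. Let $\psi:[0,1]^2\to\mathbb R$ be continuous, concave and nondecreasing, with $\psi(z)\ge\min\{w\cdot z,\,w_1w_2\}$. Denote by $Z_{w,\psi}$ the guarantee
\[
w_1\FP(h)+w_2\FN(h)\le\psi(\FP(f),\FN(f)),
\]
where, as in \citep{geometry}, $\FP$ and $\FN$ are joint probabilities. Its \emph{hidden region} is
\[
R(w,\psi)=\{(a,b)\in[0,1]^2:\psi(w_2a,\,w_1b)\ge w_1w_2\}.
\]
These are the class-conditional error rates that a concept can have without forcing the learner to beat a coin.

\begin{theorem}[\textbf{The geometry of noisy mistakes}]\label{thm:binary}
\leavevmode
\begin{enumerate}
\item $Z_{w,\psi}$ is boostable to $Z_{w',\psi'}$ if and only if $R(w,\psi)\subseteq R(w',\psi')$.
\item The hidden regions are exactly the closed, convex, upward-closed subsets of $[0,1]^2$ that contain $\{a+b\ge1\}$.
\item $Z_{w,\psi}$ is boostable to reliable learning if and only if $R(w,\psi)$ contains no point $(0,b)$ with $b<1$. Reliable learning is boostable to $Z_{w,\psi}$ if and only if $R(w,\psi)=[0,1]^2$.
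\end{enumerate}
\end{theorem}

For instance, $c$-approximate learning has hidden region $\{a+b\ge1/c\}$. So the factor $c$ can never be improved, while every finite $c$ yields reliable learning, which answers our opening question. The guarantees $\err(h)\le\sqrt{\err(f)}$, $\err(h)\le\err(f)+\frac14$ and $\err(h)\le2\err(f)$ are equivalent. The guarantees $\err(h)\le2\FP(f)+\FN(f)$ and $\err(h)\le\FP(f)+2\FN(f)$ are incomparable.

Our last result concerns $\V=\Y=\Pp=[k]$. For a cost matrix $W\in[0,1]^{k\times k}$ with zero diagonal, let $W(h)=\E\,W(h(x),y)$.

\begin{theorem}[\textbf{The price of costs}]\label{thm:costs}
Let $k\ge2$ and $c,c'\ge1$. Then $c$-approximate learning is boostable to the guarantee $W(h)\le c'\,W(f)$ for every cost matrix $W$ if and only if
\[
c'\,\bigl(1-(k-1)^2(1-1/c)\bigr)\ge1 .
\]
\end{theorem}

With two labels the factor is preserved. With $k\ge3$ labels no finite factor survives once $c\ge1+\frac1{k(k-2)}$, which is $4/3$ for three labels.

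\paragraph{Technical challenges.}
The booster never sees the value of a concept, so it can check neither the guarantee it is given nor the one it must deliver. It has to deduce constraints on all of $\F$ from the failure of $\A$ to be useful. Moreover, $\A$ could leak information through its choice of coin even when its hypotheses are uncorrelated with the label. To match the lower bound we must exploit this too, which is why our predictor calls $\A$. The lower bound has to withstand arbitrary samples, including samples with repeated points and samples that satisfy a promise by chance.

\paragraph{Scope.}
All lower bounds concern black-box reductions. The sets of values, labels and predictions are fixed, and the degrees of our polynomials depend on their sizes. For nonconvex $Z$ we prove only that a positive margin is sufficient.

\subsection{Related Work}

The closest works are \citep{geometry,dice}. From them we take the description of a guarantee by a set, and the use of coins that depend on the label marginal as the benchmark. Both assume realizability, as does the multiclass theory of \citep{bdmm}.

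Agnostic boosting was developed in \citep{blm,gavinsky,kmv,kk,feldman}. The conversion of additive guarantees into multiplicative ones, and limits to it, were studied in \citep{gavinsky,feldman}; Theorem~\ref{thm:binary} extends this to two types of error and to general $\psi$. Kalai, Kanade and Mansour~\citep{kkm} reduce reliable learning to agnostic learning, and Kanade and Thaler~\citep{kt} give evidence that it is easier. For $k=2$, the positive part of Theorem~\ref{thm:costs} is the reweighting of \citep{zla}. Each of these works treats particular guarantees. Casacuberta et al.~\citep{imitating} recently reduced agnostic learning to multiaccuracy, which constrains the joint law of $f$ and $h$ and so lies outside our format.

Our proofs use several known ideas. Splitting and merging cells to decrease a potential comes from boosting with branching programs \citep{mm,kmv} and from multicalibration \citep{hkrr}. That one such partition serves many objectives is the idea behind omnipredictors \citep{omni}, and that its cells behave like coins is made explicit in \citep{cdv}. Turning a distinguisher of samples into a predictor is Yao's hybrid argument \citep{yao}, as used for learning in \citep{vadhan,kl}. Lower bounds based on random targets and uninformative weak learners go back to \citep{freund,ks}. Our contribution is the general criterion and the proof that it is both necessary and sufficient.

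\section{Preliminaries}

Let $k\ge2$ bound the sizes of $\V,\Y,\Pp,\Y',\Pp'$. Constants and degrees of polynomials may depend on $k$. Distances between distributions are in total variation unless stated otherwise. We use two properties of the violation.

\begin{lemma}\label{lem:basic}
(a) If $\supp\tilde\pi\subseteq\supp\pi$, then $v_Z(\pi,\rho)\le v_Z(\tilde\pi,\tilde\rho)+\operatorname{dist}((\pi,\rho),(\tilde\pi,\tilde\rho))$.
(b) If $Z$ is convex, then $v_Z$ is a convex function.
\end{lemma}
\begin{proof}
For (a), every clause that applies at $\pi$ applies at $\tilde\pi$. For (b), a clause that applies at a mixture applies at each component of positive weight, and the distance to a convex set is convex.
\end{proof}

Given $\tau\in(0,1)$, let $M=\lceil k^4/\tau\rceil$ and $Q=(M+1)^{k^2}$. A distribution on at most $k^2$ points is a \emph{grid} distribution if its entries are multiples of $1/M$. There are at most $Q$ of them.

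Every distribution has a \emph{rounding}: a grid distribution within distance $\tau$ that has the \emph{same support}. To obtain it, round up all entries except a largest one, and take the excess from that entry. The excess is below $\tau/k^2$, and the entry is at least $1/k^2$. Profiles and selection rules are rounded one conditional distribution at a time.

Besides Hoeffding's inequality, we use three classical results.
\begin{itemize}
\item \emph{Uniform convergence} \citep[Theorem 6.8]{ssbd}. For a family of sets of VC dimension $d$, with probability at least $1-\delta$ all frequencies in $m$ i.i.d.\ examples are within $O(\sqrt{(d+\log(1/\delta))/m})$ of the true probabilities.
\item \emph{Helly's theorem} \citep{matousek}. If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do at most $d+1$ of them.
\item \emph{Real algebraic geometry} \citep{tarski,bcr}. The first-order theory of the real field has effective quantifier elimination, so it is decidable and its definable functions are semialgebraic. A semialgebraic function of one variable $t$ is bounded by a power of $t$ for large $t$.
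\end{itemize}

\section{The Boosting Algorithm}\label{sec:boost}

This section gives the algorithm behind item 1 of Theorem~\ref{thm:main}. Along with its predictor, the algorithm returns a number that certifies the predictor's quality. Proofs are in Appendix~\ref{app:boost}.

\begin{theorem}\label{thm:boost}
Let $Z,Z'$ be any guarantees, let $\A$ be a $Z$-learner for $\F$, and let $0<\tau<1/(4k)$ and $\eta=1/(8Q)$. Algorithm~\ref{alg} has cost polynomial in $m_0(\eta,\eta)$, $1/\tau$ and $\log(1/\delta)$. So is its running time, given subroutines for $v_Z$ and $v_{Z'}$. It returns a predictor $h$ and a number $u$ such that:
\begin{enumerate}
\item $u\le\eps+\tau$ for every $\eps>0$ with $\gamma(\eps)>10\tau$;
\item with probability at least $1-\delta$, every $f\in\F$ has $v_{Z'}(\conf_\D(f),\conf_\D(h))\le u+(2k+2)\tau$.
\end{enumerate}
\end{theorem}

\paragraph{The test.}
We use $\A$ only through a randomized test $T$ on $m=m_0(\eta,\eta)+m_1$ examples. The test runs $\A$ on the first $m_0(\eta,\eta)$ examples. It then measures the confusion matrix of the resulting hypothesis on the last $m_1$ examples, and outputs its rounding. We take $m_1=O(\tau^{-2}\log(1/\eta))$, so that the measurement is within $\tau$ with probability at least $1-\eta$. We write $T(P)$ for the output on $m$ i.i.d.\ examples from $P$.

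\paragraph{The cells.}
Let $\alpha=1/(8Qm)$. Let $G\subset\Delta(\Y')$ be a set of polynomial size $N$ that is within Euclidean distance $\tau\alpha/2$ of every point of $\Delta(\Y')$. Put $\theta=\tau^3\alpha^2/(4N)$. The algorithm maintains a randomized forecast $g:\X\to G$, whose values we call cells, and decreases the potential
\[
\Psi(g)=\E_{(x,l)\sim\D}\,\|g(x)-\mathbf e_l\|_2^2\in[0,2].
\]
Let $\mu$ be the law of $(g(x),l)$, and let $\hat\mu$ be an empirical estimate of it. A pair $(j,l)$ is \emph{heavy} if $\hat\mu(j,l)\ge\tau(\hat\mu(j)+1/N)$. A cell $j$ is \emph{active} if it belongs to a heavy pair, and we then fix one such pair $(j,l_j)$.

For heavy $(j,l)$, let $\D_{j,l}$ be the law of $x$ given $g(x)=j$ and label $l$. It can be sampled by rejection. For the other labels of an active cell, put $\D_{j,l}=\D_{j,l_j}$. We compare two distributions on $\X\times\Y$:
\[
P_{j,q,s}:\quad y\sim q,\ \ l\sim s(\cdot\mid y),\ \ x\sim\D_{j,l};
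\qquad\qquad
P^0_{j,q}=\D_{j,l_j}\otimes q .
\]
An active cell $j$ is \emph{opaque} if, for all grid $q,s$ and all outputs $\rho$,
\[
\bigl|\Pr[T(P_{j,q,s})=\rho]-\Pr[T(P^0_{j,q})=\rho]\bigr|\le\frac1{4Q}.
\]

\paragraph{The updates.}
A random \emph{context} $\omega$ for $(j,q,s)$ is an input to $T$ with one point missing. It has a uniform position $t\in[m]$, examples from $P_{j,q,s}$ before $t$, examples from $P^0_{j,q}$ after $t$, and only a label $y\sim q$ at $t$. Let $\chi_{\omega,\rho}(x)$ be the random bit indicating that $T$ outputs $\rho$ when $x$ fills the gap.

A \emph{candidate} is given by $j,\omega,\rho$ and two forecasts $a_0,a_1\in G$. It computes $g(x)$ and, if the result is $j$, replaces it by $a_{\chi_{\omega,\rho}(x)}$.

\begin{algorithm}[ht]
\caption{Boosting $Z$ to $Z'$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE examples from $\D$; learner $\A$; parameters $\tau,\delta$.
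\STATE Let $g$ be constant, and let $L=\lfloor8/\theta\rfloor+1$.
\FOR{at most $L$ rounds}
\STATE Compute $\hat\mu$ with $\|\hat\mu-\mu\|_1\le\tau/(4N)$.
\STATE For each active $j$ and all grid $q,s$, draw $\lceil\alpha^{-1}\ln(3L/\delta)\rceil$ contexts.
\STATE Estimate $\Psi$ within $\theta/8$ for $g$ and for all candidates that use these contexts.
\STATE If some candidate's estimate is at least $\theta/2$ below that of $g$, replace $g$ by it. Otherwise exit the loop.
\ENDFOR
\STATE For each active $j$ and grid $q$, estimate all output probabilities of $T(P^0_{j,q})$ within $1/(8Q)$. Let $\rho_{j,q}$ be the most frequent output, and let $p_{j,q}$ be its marginal on $\Pp$.
\STATE Let $\Phi_j$ be the set of grid profiles $\varphi$ with $v_Z(\pi_{q,s,\varphi},\,p_{j,q}\otimes q)\le8\tau$ for all grid $q,s$.
\STATE Let $\sigma$ be the scenario on the active cells whose weights $\tilde\mu$ are $\hat\mu$ conditioned on the heavy pairs, and which has one concept for each element of $\prod_j\Phi_j$.
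\STATE Find grid coins $\mathbf p$ that minimize $u=\max_i v_{Z'}(\pi_i,\rho_{\mathbf p})$ in $\sigma$.
\RETURN $u$ and the predictor $h(x)\sim p_{g(x)}$, with arbitrary coins in inactive cells.
\end{algorithmic}
\end{algorithm}

All estimates use fresh examples, and rejection sampling is given a polynomial budget. If that budget is exceeded, the loop never exits, or some $\Phi_j$ is empty, the algorithm \emph{aborts} and returns any predictor with $u=0$.

The analysis has two steps. First, whatever $\A$ can detect in a cell gives a way to decrease $\Psi$.

\begin{lemma}\label{lem:partition}
With probability at least $1-\delta$, all estimates have the stated accuracy, the sampling budget is respected, and the loop exits with every active cell opaque.
\end{lemma}

Second, in an opaque cell $\A$ behaves as though the labels were independent of the points. Since $\A$ is nevertheless correct, this restricts every concept in $\F$.

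\begin{lemma}\label{lem:profile}
On the event of Lemma~\ref{lem:partition}, let $f\in\F$ and let $j$ be active. Let $\varphi_{f,j}(\cdot\mid l)$ be the law of $f(x)$ under $\D_{j,l}$. Then the rounding of $\varphi_{f,j}$ belongs to $\Phi_j$.
\end{lemma}

\paragraph{A remark on adaptivity.}
The algorithm does not need to know the margin, because one can halve $\tau$ until $u$ is small. In addition, none of its calls to $\A$ depends on the clauses of $Z$ or $Z'$. These enter only in the final choice of one coin per cell.

\section{Evaluating the Margin}\label{sec:test}

Theorems~\ref{thm:finite}--\ref{thm:costs} rest on the following reduction in size. Proofs are in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:helly}
If $Z'$ is convex, then $\gamma(\eps)$ is unchanged when the infimum is restricted to basic scenarios.
\end{lemma}

Convexity lets us choose the coin of each cell separately, so one cell suffices. Within a cell, each concept allows a convex set of coins, and Helly's theorem bounds the number of concepts needed to exclude them all.

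If a guarantee bounds a single loss of $h$, the test becomes simpler still. The best coin is then the best constant prediction, whatever the concepts are, so profiles can be examined one at a time. For binary labels a profile is a pair of error rates, which leads to the hidden region. For $k$ labels the relevant quantity is the overlap $\sum_c\min_l\varphi(c\mid l)$ of the conditional laws, which leads to Theorem~\ref{thm:costs}.

\section{Lower Bound}\label{sec:lb}

We now turn a scenario into a hard instance. Proofs are in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Let $Z$ be convex and satisfiable, and let $\sigma$ have exposure $\eta_0$ and deficit larger than $\eps$. There is a constant $C$ such that, for all large $n$, there are a finite domain and a function $m_0$ with
\[
m_0(\eta,\delta)\le C\left(\frac n{\eta^5}+\frac{\log(1/\delta)}{\eta^2}\right)\qquad\text{for all }\eta>2\eta_0
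\]
and the following property. For every booster $B$ of cost at most $2^n$, there are a finite class $\F$, a $Z$-learner $\A$ for $\F$ with sample complexity $m_0$, and a distribution $\D$ on which $B^\A$ violates $Z'$ by more than $\eps$ with probability at least $1/2$.
\end{theorem}

When $\eta_0=0$, as in all the lower bounds of Theorems~\ref{thm:binary} and~\ref{thm:costs}, the sample complexity of $\A$ is polynomial in all parameters.

\paragraph{The instance.}
Discard the cells of weight zero. Let $\X$ be a disjoint union of blocks $\X_1,\dots,\X_N$, each of size $8^n$. Independently for each $x\in\X_j$, draw a label $\Lambda(x)\sim\mu(\cdot\mid j)$ and then values $f_i(x)\sim\varphi_{i,j}(\cdot\mid\Lambda(x))$. Let $\F=\{f_1,\dots,f_r\}$. The distribution $\D$ picks $j\sim\mu$, then $x$ uniformly in $\X_j$, and outputs $(x,\Lambda(x))$.

\paragraph{The learner.}
Let $\nu$ be the smallest nonzero entry of the profiles. Let $p_j(q)$ be a coin that attains the minimum in the definition of the exposure. Given a sample $S$ of size $m\ge1$ with empirical distribution $P_S$, put
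\[
\xi=(n/m)^{1/5},\qquad\beta=\nu^2\xi^3/n .
\]
Call $x$ \emph{frequent} if $P_S(x)\ge\beta$, and \emph{rare} otherwise. Let $a(j,y)$ be the $P_S$-mass of the examples $(x,y)$ with $x$ a rare point of $\X_j$. Let $q_j(y)$ be proportional to $a(j,y)$ if $a(j,y)\ge k\xi$, and zero otherwise. If no $y$ qualifies, let $q_j$ be uniform. We define two hypotheses.
\begin{itemize}
\item The \emph{blind} hypothesis $h_S$ tosses $p^\circ(P_S(\cdot\mid x))$ at a frequent point $x$, and $p_j(q_j)$ at a rare point of $\X_j$. It depends on $S$ alone.
\item The \emph{informed} hypothesis groups points by the vector $(f_1(x),\dots,f_r(x))$. In each group it tosses $p^\circ(q)$, where $q$ is the empirical label distribution of the group, or uniform if the group was not sampled.
\end{itemize}
The learner $\A$ returns $h_S$ if $m\le2^n$ and
\begin{equation}\label{eq:check}
v_Z(\conf_{P_S}(f_i),\conf_{P_S}(h_S))\le\eta_0+3Nk^2\xi\qquad\text{for all }i .
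\end{equation}
Otherwise it returns the informed hypothesis. The next two lemmas say that $\A$ is always a valid learner, and that it almost never has to reveal anything.

\begin{lemma}\label{lem:valid}
There is a function $m_0$ as in Theorem~\ref{thm:lb} such that, for every choice of $f_1,\dots,f_r$, the algorithm $\A$ is a $Z$-learner for $\F$ with sample complexity $m_0$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $n$ be large. For every fixed $\Lambda$ and every fixed sample $S$, condition~\eqref{eq:check} fails with probability at most $4^{-n}$ over $f_1,\dots,f_r$.
\end{lemma}

A booster of cost $2^n$ could therefore have answered its own calls. With no help from $\A$, it can do no better than toss one coin per block.

\appendix
\section{Technical Claims}

\subsection{Missing Proofs of Section~\ref{sec:boost}}\label{app:boost}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
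The algorithm makes polynomially many estimates, each to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many examples make all of them accurate except with probability $\delta/3$. Every heavy pair then satisfies
\begin{equation}\label{eq:heavy}
\mu(j,l)\ge\tau\hat\mu(j)+\frac{3\tau}{4N}\ge\tau\mu(j)+\frac\tau{2N}.
\end{equation}
Hence a polynomial budget suffices for all rejection sampling, except with probability $\delta/3$.

Suppose that in some round an active cell $j$ is not opaque, as witnessed by $q,s,\rho$. For $0\le t\le m$, let $H_t$ be the probability that $T$ outputs $\rho$ when its first $t$ examples come from $P_{j,q,s}$ and the others from $P^0_{j,q}$. For a random context $\omega$ with label $y$ at its gap,
\[
\frac{H_m-H_0}m=\frac1m\sum_{t=1}^m(H_t-H_{t-1})
=\E_\omega\sum_l s(l\mid y)\Bigl(\E_{\D_{j,l}}\chi_{\omega,\rho}-\E_{\D_{j,l_j}}\chi_{\omega,\rho}\Bigr).
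\]
The left side exceeds $2\alpha$ in absolute value. Each difference on the right is at most $1$ in absolute value. So with probability at least $\alpha$ the context satisfies
\begin{equation}\label{eq:adv}
\bigl|\E_{\D_{j,l}}\chi_{\omega,\rho}-\E_{\D_{j,l_j}}\chi_{\omega,\rho}\bigr|\ge\alpha\quad\text{for some }l .
\end{equation}
The pair $(j,l)$ is heavy, since the difference is zero otherwise. Except with probability $\delta/3$ over all rounds, one of the drawn contexts satisfies~\eqref{eq:adv}.

Fix such a context and write $\chi=\chi_{\omega,\rho}(x)$. Condition all probabilities on $g(x)=j$. By~\eqref{eq:adv}, one label $l^*\in\{l,l_j\}$ has $|\Pr[\chi=1\mid l^*]-\Pr[\chi=1]|\ge\alpha/2$. By~\eqref{eq:heavy}, $\Pr[l^*]\ge\tau$. Let $\bar a$ be the law of the label, and let $\bar a_\chi$ be its law given $\chi$. Then
\[
\E\|\bar a_\chi-\bar a\|_2^2\ge\bigl(\E|\bar a_\chi(l^*)-\bar a(l^*)|\bigr)^2
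=\bigl(2\Pr[l^*]\cdot|\Pr[\chi=1\mid l^*]-\Pr[\chi=1]|\bigr)^2\ge\tau^2\alpha^2 .
\]
The left side is the amount by which the forecast $\bar a_\chi$ improves on the squared loss of the best constant forecast $\bar a$. Replacing $\bar a_0,\bar a_1$ by their nearest points in $G$ adds at most $\tau^2\alpha^2/4$ to the loss. Since $\mu(j)\ge\tau/(2N)$, some candidate decreases $\Psi$ by at least $\frac\tau{2N}\cdot\frac34\tau^2\alpha^2\ge\theta$. Its estimated decrease is at least $3\theta/4$, so the loop does not exit in this round.

Finally, each accepted candidate decreases $\Psi$ by at least $\theta/4$. There are therefore at most $8/\theta$ updates, and the loop exits within $L$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $P$ be any distribution on $\X\times\Y$. With probability at least $1-2\eta$, the output of $T(P)$ is within $2\tau$ of $\conf_P(h)$ for some $h$ whose violation is at most $\eta\le\tau$ against every concept in $\F$. This is a property of the output value. Hence every value $\rho$ of probability larger than $2\eta=1/(4Q)$ has it, and for such $\rho$ we obtain two facts.
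\begin{enumerate}
\item[(i)] $v_Z(\conf_P(f),\rho)\le3\tau$ for all $f\in\F$.
\item[(ii)] If $P$ is a product with label marginal $q$, then $\rho$ is within $4\tau$ of $\rho_\Pp\otimes q$, where $\rho_\Pp$ is the marginal of $\rho$ on $\Pp$. Indeed, $\conf_P(h)=p\otimes q$ for some $p$, and $\rho_\Pp$ is within $2\tau$ of $p$.
\end{enumerate}
Fix grid $q,s$. The test has at most $Q$ outputs, so $\rho_{j,q}$ has probability at least $3/(4Q)$ under $P^0_{j,q}$. By (ii), it is within $4\tau$ of $p_{j,q}\otimes q$. Since $j$ is opaque, $\rho_{j,q}$ has probability at least $1/(2Q)$ under $P_{j,q,s}$. On that distribution the confusion matrix of $f$ is exactly $\pi_{q,s,\varphi_{f,j}}$. So (i) gives
\[
v_Z(\pi_{q,s,\varphi_{f,j}},\,p_{j,q}\otimes q)\le7\tau .
\]
Rounding the profile preserves supports, and by Lemma~\ref{lem:basic}(a) it adds at most $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
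\emph{Item 1.} This is trivial if the algorithm aborts. Otherwise take any $q$ and $s$, with roundings $\tilde q$ and $\tilde s$, and any $\varphi\in\Phi_j$. The matrices $\pi_{q,s,\varphi}$ and $\pi_{\tilde q,\tilde s,\varphi}$ have the same support and are within $2\tau$. By Lemma~\ref{lem:basic}(a) and the definition of $\Phi_j$,
\[
v_Z(\pi_{q,s,\varphi},\,p_{j,\tilde q}\otimes q)\le10\tau .
\]
The coin $p_{j,\tilde q}$ depends on neither $s$ nor $\varphi$, so $\operatorname{expo}(\sigma)\le10\tau$. If $\gamma(\eps)>10\tau$, it follows that $\operatorname{def}(\sigma)\le\eps$. Rounding the optimal coins gives $u\le\eps+\tau$.

\emph{Item 2.} Assume the event of Lemma~\ref{lem:partition}, and fix $f\in\F$. By Lemma~\ref{lem:profile}, the algorithm does not abort, and the roundings of the profiles $\varphi_{f,j}$ form one of the concepts $i$ of $\sigma$.

The pairs that are not heavy have $\hat\mu$-mass at most $\sum_jk\tau(\hat\mu(j)+1/N)=2k\tau$. So $\tilde\mu$ is within $(2k+1)\tau$ of $\mu$. On heavy pairs, $\D_{j,l}$ is the true conditional law of $x$. It follows that $(\pi_i,\rho_{\mathbf p})$ is within $(2k+2)\tau$ of $(\conf_\D(f),\conf_\D(h))$. Heavy pairs have positive $\mu$-mass by~\eqref{eq:heavy}, so $\supp\pi_i\subseteq\supp\conf_\D(f)$. Lemma~\ref{lem:basic}(a) gives the claim.

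\emph{Complexity.} Evaluating $g$ takes at most one run of $T$ per update. The numbers of rounds, candidates and sampled examples are polynomial, and hence so is the cost.

The only step that might take longer is the minimization over $\mathbf p$. The weights $\tilde\mu$ are empirical frequencies, so they share a denominator of polynomial size. Hence the partial sums over $j$ that define $\pi_i$ and $\rho_{\mathbf p}$ take polynomially many values, being matrices of constant dimension. Dynamic programming over $j$ lists all values of $\pi_i$, and all values of $\rho_{\mathbf p}$ with one witness $\mathbf p$ for each. We minimize by comparing the two lists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
For $t=0,1,\dots$, run Algorithm~\ref{alg} with $\tau=2^{-t}\eps/(11k)$ and failure probability $2^{-t-1}\delta$. Stop as soon as $u\le\eps/2+\tau$. By Theorem~\ref{thm:boost}, this happens at the latest when $10\tau<\gamma(\eps/2)$. With probability at least $1-\delta$, the violation is then at most $\eps/2+(2k+3)\tau\le\eps$. The cost is polynomial in $1/\eps$, $1/\gamma(\eps/2)$, $\log(1/\delta)$ and $m_0(\eta,\eta)$, where $1/\eta$ is polynomial in $1/\eps$ and $1/\gamma(\eps/2)$.
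\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Let $\operatorname{def}(\sigma)>\eps$. Each cell of positive weight is a scenario of its own, with weights $\mu(\cdot\mid j)$. If all of these had deficit at most $\eps$, combining their coins would give $\operatorname{def}(\sigma)\le\eps$ by Lemma~\ref{lem:basic}(b). So some cell has deficit larger than $\eps$.

In that cell, the sets $\{p\in\Delta(\Pp'):v_{Z'}(\pi_i,\rho_p)\le\eps\}$, for $i\in[r]$, are convex and have empty intersection. They lie in a space of dimension $|\Pp'|-1$. By Helly's theorem, at most $|\Pp'|$ of them have empty intersection. Keep these concepts, repeating one if necessary. The result is a basic scenario of deficit larger than $\eps$. Deleting cells and concepts cannot increase the exposure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
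\emph{Item 1.} A scenario of exposure zero and positive deficit gives $\gamma(\eps)=0$ for small $\eps$. Conversely, let $\gamma(\eps)=0$. By Lemma~\ref{lem:helly} and compactness, there are basic scenarios $\sigma_t\to\sigma$ with $\operatorname{expo}(\sigma_t)\to0$ and $\operatorname{def}(\sigma_t)>\eps$. Since $Z$ is promise-free, $v_Z$ is Lipschitz, and so $\operatorname{expo}(\sigma)=0$. For large $t$, the support of each $\pi_i$ in $\sigma$ is contained in its support in $\sigma_t$. Lemma~\ref{lem:basic}(a) gives $\operatorname{def}(\sigma_t)\le\operatorname{def}(\sigma)+o(1)$, so $\operatorname{def}(\sigma)\ge\eps$. Now apply Theorem~\ref{thm:main}.

\emph{Item 2.} A basic scenario is a tuple of real numbers of fixed length. Its exposure and deficit are defined by first-order formulas, which can be written down from $Z$ and $Z'$. By Lemma~\ref{lem:helly}, the same holds for $\gamma$. Hence the sentence ``$\gamma(\eps)>0$ for all $\eps>0$'' is decidable. If it is true, then $t\mapsto1/\gamma(1/t)$ is semialgebraic and nondecreasing, so $1/\gamma(\eps)$ is polynomially bounded in $1/\eps$. After quantifier elimination, the comparisons of $v_Z$ and $v_{Z'}$ in Algorithm~\ref{alg} are fixed formulas, which take polynomial time to evaluate. The time bound now follows from Theorem~\ref{thm:boost} and the proof of item 1 of Theorem~\ref{thm:main}.
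\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Against a label marginal $q$, the best coin has loss $\min\{w_1q_-,w_2q_+\}$. This is at most $w_1w_2$, and at most the loss of either constant concept. So $Z_{w,\psi}$ is satisfiable. It is also convex and promise-free, and Theorem~\ref{thm:finite} applies.

Identify a profile with its error rates $(a,b)=(\varphi(+\mid-),\varphi(-\mid+))$. We claim that
\begin{equation}\label{eq:region}
(a,b)\in R(w,\psi)\iff\min\{w_1q_-,w_2q_+\}\le\psi(aq_-,bq_+)\ \text{ for all }q .
\end{equation}
At $(q_-,q_+)=(w_2,w_1)$ the inequality is the definition of $R(w,\psi)$. Its left side is linear on each side of this point and vanishes at both ends. Its right side is concave and nonnegative. This proves~\eqref{eq:region}.

The region $R(w,\psi)$ is closed, convex and upward-closed. It contains $\{a+b\ge1\}$ by the lower bound on $\psi$.

Taking $s$ to be the identity in~\eqref{eq:region} shows that every profile in a scenario of exposure zero lies in $R(w,\psi)$. Conversely, let $(a,b)\in R(w,\psi)$ with $a+b\le1$. Any selection rule produces rates $(a',b')$ with $a'$ and $1-b'$ in $[a,1-b]$. Then $a'\ge a$ and $b'\ge b$, so $(a',b')\in R(w,\psi)$. By~\eqref{eq:region}, a scenario with the single profile $(a,b)$ has exposure zero.

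\emph{Item 1.} If $R(w,\psi)\subseteq R(w',\psi')$, then~\eqref{eq:region}, applied to $(w',\psi')$, shows that every basic scenario of exposure zero has deficit zero. Otherwise take $(a,b)\in R(w,\psi)\setminus R(w',\psi')$. Then $a+b<1$, so this profile has exposure zero. With label weights $(w_2',w_1')$ it has positive deficit.

\emph{Item 2.} Let $R$ be a set as in the statement. For $\lambda\in\Delta([2])$, let $t(\lambda)=\min_{z\in R}\lambda\cdot z$. Then $0\le t(\lambda)\le\min\{\lambda_1,\lambda_2\}\le\frac12$. Take $w=(\frac12,\frac12)$ and
\[
\psi(z)=\tfrac14+\min_\lambda\bigl(\lambda\cdot z-\tfrac12t(\lambda)\bigr).
\]
This function is Lipschitz, concave and nondecreasing. From $\lambda\cdot z\ge t(\lambda)(z_1+z_2)$ we get $\psi(z)\ge\min\{\frac12(z_1+z_2),\frac14\}$. Finally, $\psi(a/2,b/2)\ge\frac14$ if and only if $\lambda\cdot(a,b)\ge t(\lambda)$ for all $\lambda$. By the separation theorem, this means $(a,b)\in R$.

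\emph{Item 3.} A point $(0,b)\in R(w,\psi)$ with $b<1$ has exposure zero. With balanced labels it has positive deficit for reliable learning, since the only coin without false positives always predicts $-1$. Suppose there is no such point, and take a basic scenario of exposure zero. If the label $-1$ has weight zero, predict $+1$. Otherwise predict $-1$: every concept without false positives has $a=0$, and hence $b=1$. In both cases the deficit is zero.

Now let the source be reliable learning, and consider the coin that predicts $+1$ if $q_-=0$ and $-1$ otherwise. It shows that reliable learning is satisfiable. It also shows that the profile $(a,a)$ has exposure zero for $0<a<\frac12$, because the promise fails whenever $q_->0$. By Theorem~\ref{thm:main} and~\eqref{eq:region}, boostability to $Z_{w,\psi}$ forces all these points into $R(w,\psi)$, which is then the whole square. Conversely, if it is the whole square, then every scenario has deficit zero.
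\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
We apply item 1 of Theorem~\ref{thm:finite}. Put $t=(k-1)(1-1/c)$, so that the condition reads $c'(1-(k-1)t)\ge1$.

Let $\varphi$ be a profile in a basic scenario of exposure zero. Put $U_z=\max_l\varphi(z\mid l)$ and $u_z=\min_l\varphi(z\mid l)$. Take $q$ uniform, and let $s$ select for each $y$ a label that attains $U_y$. Every coin has error $(k-1)/k$, and the concept has error $1-\frac1k\sum_zU_z$. Zero exposure therefore gives $\sum_zU_z\le1+t$. Since $u_z\ge1-\sum_{z'\ne z}U_{z'}$,
\[
\sum_zu_z\ge k-(k-1)(1+t)=1-(k-1)t .
\]
With label weights $\mu$, the cost of the concept is
\[
\sum_{l,z}\mu(l)\varphi(z\mid l)W(z,l)\ \ge\ \Bigl(\sum_zu_z\Bigr)\min_z\sum_l\mu(l)W(z,l).
\]
If the condition holds, the best constant prediction thus costs at most $c'$ times as much as the concept. So the deficit is zero.

Suppose the condition fails. Let $t'=\min\{t,1/(k-1)\}$, and define
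\[
W(z,l)=\mathbb I\{z\equiv l+1\bmod k\},\qquad\varphi(z\mid l)=\frac{1+t'}k-t'\,W(z,l).
\]
All entries of $\varphi$ are at most $(1+t)/k$. So under every $q$ and $s$ the concept has error at least $(k-1)/(ck)$, while the most likely label has error at most $(k-1)/k$. The exposure is therefore zero. With uniform label weights, every coin has cost $1/k$. The concept has cost $(1-(k-1)t')/k$, which is less than $1/(c'k)$. So the deficit is positive.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:lb}}\label{app:lb}

In this subsection, constants may depend on the scenario, but not on $n$ or $m$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $S$ consist of $m$ i.i.d.\ examples from any distribution $P$ on $\X\times\Y$. Suppose a hypothesis tosses one coin on each part of a partition of $\X$. The distance between its confusion matrices under $P$ and $P_S$ is then at most $\sup_H|P(H)-P_S(H)|$, where $H$ ranges over unions of sets of the form $(\text{part})\times\{y\}$.

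For the concepts and the informed hypothesis, these unions belong to a fixed family of constant size. For the blind hypothesis, each union differs from a union of sets $\X_j\times\{y\}$ in at most $k/\beta$ elements, because at most $1/\beta$ points are frequent. The sets of at most $k/\beta$ elements have VC dimension at most $k/\beta=km\xi^2/\nu^2$. By uniform convergence, with probability at least $1-\delta$ all the distances are $O(\xi+\sqrt{\log(1/\delta)/m})$.

On $P_S$, the informed hypothesis has violation zero, by satisfiability and Lemma~\ref{lem:basic}(b). The blind hypothesis is returned only if it satisfies~\eqref{eq:check}. Almost surely $\supp\conf_{P_S}(f_i)\subseteq\supp\conf_P(f_i)$. So by Lemma~\ref{lem:basic}(a), the violation on $P$ is at most
\[
\eta_0+O\Bigl((n/m)^{1/5}+\sqrt{\log(1/\delta)/m}\Bigr),
\]
and the term $\eta_0$ is absent when $m>2^n$. This gives the stated bound for $\eta>2\eta_0$. For $\eta\le2\eta_0$, add $2^n$ to that bound.
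\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Violations are at most $1$, so we may assume $3Nk^2\xi<1$. Split the examples at rare points into \emph{bins} $(j,l,y)$, according to the block, the value $\Lambda(x)$ and the label in $S$. Call a bin \emph{large} if its $P_S$-mass is at least $\xi$.

Let $U$ be the empirical law of $x$ in a large bin $(j,l,y)$. Its atoms are at most $\beta/\xi$, so $\sum_xU(x)^2\le\beta/\xi$. For a set $J\subseteq\V$, Hoeffding's inequality gives
\[
\Pr\Bigl[\sum_xU(x)\,\mathbb I\{f_i(x)\in J\}-\varphi_{i,j}(J\mid l)\ge\nu\xi\Bigr]\le e^{-2\nu^2\xi^3/\beta}=e^{-2n}.
\]
There are at most $rNk^22^k$ such events, so for large $n$ none occurs except with probability $4^{-n}$. Assume this. Then in every large bin, the law of each $f_i$ is at distance less than $\nu\xi$ from $\varphi_{i,j}(\cdot\mid l)$. In particular, every value in the support of $\varphi_{i,j}(\cdot\mid l)$ occurs in the bin.

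Modify $P_S$ as follows. If $a(j,y)<k\xi$, delete all the bins $(j,\cdot,y)$. Otherwise at least one of these bins is large, and we move the mass of the small ones to the large ones, keeping the law within each large bin. Let $\tilde P$ be the result after normalizing. The mass that was deleted or moved is at most $2Nk^2\xi$, so $\tilde P$ is within $2Nk^2\xi$ of $P_S$. On the rare points of $\X_j$, if they retain any mass, the label marginal of $\tilde P$ is exactly $q_j$.

Let $\tilde\rho=\conf_{\tilde P}(h_S)$. Obtain $\tilde\pi_i$ from $\conf_{\tilde P}(f_i)$ by replacing the law of $f_i$ in each remaining bin $(j,l,y)$ by $\varphi_{i,j}(\cdot\mid l)$. Then $(\tilde\pi_i,\tilde\rho)$ is a mixture of pairs of two kinds:
\begin{itemize}
\item $(\mathbf e_{f_i(x)}\otimes q,\ p^\circ(q)\otimes q)$ for a frequent point $x$, which has violation zero;
\item $(\pi_{q_j,s,\varphi_{i,j}},\ p_j(q_j)\otimes q_j)$ for some selection rule $s$, which has violation at most $\eta_0$.
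\end{itemize}
By Lemma~\ref{lem:basic}(b), $v_Z(\tilde\pi_i,\tilde\rho)\le\eta_0$. The pair $(\tilde\pi_i,\tilde\rho)$ is within $3Nk^2\xi$ of $(\conf_{P_S}(f_i),\conf_{P_S}(h_S))$, and $\supp\tilde\pi_i\subseteq\supp\conf_{P_S}(f_i)$. Lemma~\ref{lem:basic}(a) now gives~\eqref{eq:check}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:valid}, it suffices to show that $B^\A$ fails with probability $1-o(1)$ over the random instance and its own run. All $o(1)$ terms below are uniform in $B$ as $n\to\infty$.

Let $h$ be the predictor of $B^\A$. Let $h^\circ$ be the predictor obtained when every call $S$ is instead answered by $h_S$, with the same examples, randomness and cost limit. Consider training followed by a prediction at a fresh point drawn from $\D$. Given $\Lambda$, the calls in the second run are independent of $f_1,\dots,f_r$. There are at most $2^n$ of them, each of size at most $2^n$. By Lemma~\ref{lem:hide}, they all satisfy~\eqref{eq:check} except with probability $2^{-n}$, and in that case the two runs coincide. So the expected distance between $\conf_\D(h)$ and $\conf_\D(h^\circ)$ is at most $2^{-n}$.

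Condition on the training phase of the second run. This fixes $h^\circ$ and reveals $\Lambda$ on at most $2^n$ points, whose total mass is at most $4^{-n}$. The other labels keep their independent laws, and each point has mass at most $8^{-n}$. Let $\mathbf p$ list the averages of the coins of $h^\circ$ over the blocks. By Hoeffding's inequality, $\conf_\D(h^\circ)$ is within $o(1)$ of $\rho_{\mathbf p}$ with probability $1-o(1)$. By Markov's inequality, so is $\conf_\D(h)$.

In the same way, each $\conf_\D(f_i)$ is within $o(1)$ of $\pi_i$ with probability $1-o(1)$. Its support is always contained in that of $\pi_i$. Lemma~\ref{lem:basic}(a) yields
\[
\operatorname{def}(\sigma)\le\max_iv_{Z'}(\pi_i,\rho_{\mathbf p})\le\max_iv_{Z'}(\conf_\D(f_i),\conf_\D(h))+o(1).
\]
Since $\operatorname{def}(\sigma)>\eps$, the violation exceeds $\eps$ with probability $1-o(1)$. Averaging gives a fixed instance on which this happens with probability at least $1/2$.
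\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Let $\gamma(\eps)=0$ and fix any $\eta>0$. There is a scenario with deficit larger than $\eps$ and exposure less than $\eta/2$. For all large $n$, Theorem~\ref{thm:lb} gives learners with $m_0(\eta,\eta)=O(n)$ against which no booster of cost at most $2^n$ succeeds with probability $3/4$. In particular, no polynomial in $m_0(\eta,\eta)$ bounds the cost.
\end{proof}

\end{document}
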